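# Finding Similar Items Without Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a fixed similarity threshold, the BiSam algorithm of Campagna and Pagh finds the similar item pairs in a set of transactions in time nearly linear in $Q$, the input size $N$ plus the sum of all pairwise similarities. It is randomized and can miss pairs. We ask whether this time bound needs randomness. For the cosine, Jaccard, Dice and all-confidence measures, we give a deterministic algorithm that runs in time $N^{1+o(1)}$ and assigns $N^{o(1)}$ signatures to each item. Every similar pair shares a signature, and the total number of collisions is at most $QN^{o(1)}$. We then show that deterministically removing the false positives is equivalent to deterministically approximating a dense matrix product. As a consequence, if counting all co-occurrences takes time $P$, the full guarantee of BiSam can be met deterministically in time $Q^{0.628}P^{0.372}N^{o(1)}$, and the exact similarity join can be computed in time $Q^{0.314}P^{0.686}N^{o(1)}$.

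## I. Introduction

Given transactions $T_1,\dots,T_m$, each a set of items, a basic mining task is to list the pairs of items that tend to occur together. One fixes a similarity measure $s$ and a threshold $\Delta$, and asks for all pairs with $s(i,j)\ge\Delta$. Counting every co-occurrence solves the problem in time $P=\sum_t|T_t|^2$. Campagna and Pagh [1] showed that a suitably biased sample of the co-occurrences is enough. For fixed $\Delta$, their algorithm BiSam takes time nearly linear in
$$Q=N+\sum_{i<j}s(i,j),\qquad\text{where } N=\sum_t|T_t| .$$
They also remarked that deterministic similarity joins seemed to do no better than counting in the worst case. We ask whether this difference is inherent: *can the bound $Q$ be reached without random numbers?*

Randomness does two jobs in BiSam. It produces a short list of candidates that probably contains the similar pairs, and it estimates the similarity of each candidate. We show that the first job needs no randomness, and we characterize the deterministic cost of the second.

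### A. Counting versus sampling

Suppose there are $n$ items, each occurring in $d=n^{1/4}$ transactions, and each transaction has $d$ items. Then $P=nd^2$, while $Q=\Theta(nd)$. We know of no earlier deterministic algorithm whose worst-case time on such inputs is polynomially below $nd^2$, even for $\Delta=1/2$.

The usual derandomization methods do not apply directly. Trying every sample in a small sample space visits every transaction, and so costs $P$. The method of conditional expectations needs the co-occurrences of the similar pairs, which are unknown.

### B. Previous work

*Sampling and hashing.* Related randomized methods include the sampling algorithm of Cohen and Lewis [2], min-wise hashing [3], and recent algorithms for the large entries of a matrix product [4]. All of them can have false negatives.

*Exact counting.* Sparse matrix multiplication [5, 6] can beat the bound $P$. However, it lists every pair that co-occurs at all, and there may be $\Omega(P)$ such pairs. Kutzkov [7], motivated in part by the lift measure, finds large entries deterministically using a small summary. This saves space, but a transaction with fewer pairs than the summary has slots is still enumerated in full.

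*Deterministic signatures.* Arasu et al. [8] use the pigeonhole principle to obtain exact joins, with guarantees that depend on the Hamming distance allowed. Deng et al. [9] treat a constant overlap threshold. Karppa et al. [10] find outlier correlations in deterministic time $n^{2-c}$, for a small $c>0$ and dimension at most a small power of $n$.

*Search without false negatives.* The data structures of Pagh [11] and Ahle [12] never miss a close point, but their time bounds rely on random choices. The deterministic near neighbor structures in [13, 14] use polynomial preprocessing time. Krauthgamer et al. [14] also construct sparse covers in $\ell_\infty^d$ deterministically, in time about $n^{1+\rho}d^2$. In our setting the support plays the role of the dimension, so a factor $d^2$ is already the cost of counting.

### C. Our results

Our results hold for the cosine, Jaccard, Dice and all-confidence measures. Each bound carries an overhead
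$$Y=N^{\varepsilon}(2/\Delta)^{C},$$
where $\varepsilon>0$ is any constant and $C$ depends only on $\varepsilon$. The overhead is thus an arbitrarily small power of $N$ whenever $\Delta\ge N^{-o(1)}$.

The main result (Theorem 7) is a deterministic combinatorial algorithm that runs in time $O(YN)$ and places each item in $O(Y)$ *buckets*, whose names serve as its signatures. Every pair with $s(i,j)\ge\Delta$ shares a bucket, and the buckets contain $O(YQ)$ pairs in total. With an extra preprocessing step, only pairs of similarity at least $(\Delta/2)^C$ contribute to the bound (Theorem 10).

Next we consider discarding the candidates with similarity below $(1-\eta)\Delta$. We show that time $Q^{1-\sigma}P^{\sigma}$, up to the overhead, is deterministically achievable if and only if $\sigma\ge\beta-2$ (Theorem 8). Here $\beta$ is the exponent of deterministic entrywise approximation of dense 0/1 matrix products. It is at most the matrix multiplication exponent $\omega$. For the exact join we achieve $\sigma=(\omega-1)/2$ (Theorem 9).

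In the example above, using $\omega<2.372$ [20], the three tasks take time about $nd$, $nd^{1.372}$ and $nd^{1.686}$. The recently announced bound $\omega\le 9/4$ [21] would improve the last two to $nd^{5/4}$ and $nd^{13/8}$.

Several ingredients are borrowed. Separating dense clusters from a pseudorandom remainder is the principle behind data-dependent hashing [16] and the matrix decompositions of [22]. We also use region growing [15], reweighting by doubling [17], and pigeonhole filters [8, 12, 13]. What is new is a recursion that alternately merges and intersects transactions, so that clusters are only sought in small blocks where exhaustive search is affordable.

### D. Notation

The items are $1,\dots,n$, and $S_i$ is the set of transactions containing $i$. Its size is the *support* of $i$. All input sets $S_i$ and $T_t$ are nonempty, so $n,m\le N$. Write $x=|S_i\cap S_j|$, and let $x^*$ be the real value of $x$ at which the similarity equals $\Delta$. In the notation of [1], $x^*=1/f(|S_i|,|S_j|,\Delta)$.

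| Measure | $s(i,j)$ | $x^*$ |
|---|---|---|
| cosine | $x/\sqrt{\lvert S_i\rvert\lvert S_j\rvert}$ | $\Delta\sqrt{\lvert S_i\rvert\lvert S_j\rvert}$ |
| Jaccard | $x/\lvert S_i\cup S_j\rvert$ | $\frac{\Delta}{1+\Delta}(\lvert S_i\rvert+\lvert S_j\rvert)$ |
| Dice (as in [1]) | $x/(\lvert S_i\rvert+\lvert S_j\rvert)$ | $\Delta(\lvert S_i\rvert+\lvert S_j\rvert)$ |
| all-confidence | $x/\max(\lvert S_i\rvert,\lvert S_j\rvert)$ | $\Delta\max(\lvert S_i\rvert,\lvert S_j\rvert)$ |

All four measures satisfy
$$s(i,j)^2\le \frac{|S_i\cap S_j|}{\max(|S_i|,|S_j|)}\le 2s(i,j).\tag{1}$$
Nonzero similarities are at least $1/N$, so we assume $1/N\le\Delta\le1$. A sum $\sum_{i,j}$ ranges over ordered pairs, including $i=j$. Thus $P=\sum_{i,j}|S_i\cap S_j|$, and $Q\le P\le N^2$.

We work on a word RAM and use balanced search trees as dictionaries. Logarithms are binary, and $\tilde O$ hides polylogarithmic factors.

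## II. Our algorithm

An *instance with parameters* $(h,\kappa,b)$ is a collection of transactions on $n\ge2$ items in which every support is at most $\kappa h$ and every transaction has at most $b$ items. Here $h\ge1$ and $\kappa\ge32$ are powers of two. Two distinct items form a *heavy pair* if they share at least $h$ transactions. We first show how to put every heavy pair in a common bucket. The similarity problem reduces to this by grouping items according to support.

### A. Algorithm idea

If $h$ is small, the transactions themselves are good buckets. If $b<2$, there is no heavy pair. We move towards these cases using two operations.

The first replaces transactions by intersections of pairs of transactions. By the pigeonhole principle, a small number of intersections preserves the heavy pairs. This reduces $b$, provided the paired transactions overlap little.

The second applies when many transactions overlap substantially. We then merge them into a few new transactions, which reduces $h$. Merging makes some unrelated items co-occur. This is affordable because the items of a merged transaction have large average similarity.

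Overlaps are computed only within blocks of transactions in which each item occurs few times. Each step is guaranteed to work for most items, as measured by weights. Repeating with new weights ensures that every pair is served at least once.

### B. Implementation

We use the following standard substitute for a random hash function.

**Lemma 1.** *Given sets $A_1,A_2,\dots$ with positive integer weights $v_1,v_2,\dots$, and a power of two $K$, one can color their elements with $K$ colors in time $\tilde O(\sum_l|A_l|)$ so that*
$$\sum_l v_l\cdot\#\{\text{monochromatic pairs in }A_l\}\le\frac1K\sum_l v_l\binom{|A_l|}{2}.$$

*Proof.* Choose the colors one bit at a time. In each pass, process the elements in order. Give an element the bit that minimizes the weight of its pairs with earlier elements that remain monochromatic. This at least halves the monochromatic weight. The two alternatives are evaluated using counters, one for each set and each color prefix occurring in it. ∎

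The algorithm has two global parameters $g$ and $z$, powers of two that are fixed in Section III. Let $u=gz^3$.

```
procedure Cover(I; h, κ, b)
  if b < 2 then return
  if h < g·z^4 then output each transaction of I as a bucket; return
  p_i := 1 for every item i
  repeat 4⌈log n⌉ times
    (I1, I2) := Split(I; h, κ, b; p)
    Cover(I1; h/(8g), κ^8, b·z^3)
    Cover(I2; h/8, κ^8, b/z)
    double p_i for each item i that failed in this call of Split
```

*Fig. 1. The main procedure. The weights $p_i$ are local to each call.*

The procedure Split sets $L=\kappa^8u$ and performs three steps. An item may be marked as *failed* in any of them. Failed items take part in all steps, but are deleted from all transactions of $I_1$ and $I_2$ at the end.

**Step 1 (form blocks).** Apply Lemma 1 to the sets $S_i$, with weights $p_i$ and $\kappa^4h/L$ colors. The color classes are called *blocks*. Let $e_i$ be the number of pairs in $S_i$ that lie in a common block. Item $i$ fails if $e_i>hL/(2\kappa)$. Obtain $R_i$ from $S_i$ by removing every block in which $S_i$ has more than $L$ members.

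**Step 2 (merge).** Let $U_t=\{i:t\in R_i\}$, for the current sets $R_i$. Distinct transactions $t,t'$ *conflict* if they lie in the same block and $|U_t\cap U_{t'}|>b/z$. While some transaction $t$ has at least $u$ conflicts, do the following.

1. Choose $u$ transactions conflicting with $t$. Form the bipartite graph that joins $i\in U_t$ to a chosen $t'$ when $t'\in R_i$. Repeatedly delete items of degree below $u/(2z)$ and transactions of degree below $b/(2z)$. What remains is the *core*. Its transactions form a new *group* $G$.
2. For all items, let $w_i=|R_i\cap G|$. Put $F(\theta)=\sum_{i:\,w_i\ge\theta}p_iw_i$. Let $\theta$ be the first of the numbers $\theta_l=\kappa^{-2l}u/(2z)$, $l=0,1,\dots$, that satisfies
$$F(\theta/\kappa^2)\le\kappa^2F(\theta)+F(0)/z.\tag{2}$$
3. Each item with $w_i\ge\theta/\kappa^2$ *joins* $G$: it is put in the transactions $(G,1),\dots,(G,\lfloor w_i/g\rfloor)$ of $I_1$.
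4. Each item with $w_i\ge\theta$ is *cut*: we set $R_i:=R_i\setminus G$.

Groups from different iterations count as distinct, and $w_i(G)$ denotes the value of $w_i$ when $G$ was formed. Let $\ell_i$ be the sum of $w_i(G)$ over the groups that $i$ joins. Item $i$ fails if $\ell_i>2\kappa^4h$.

**Step 3 (intersect).** Freeze the conflict relation. For each item $i$ and each pair $\{t,t'\}\subseteq R_i$ within a block, create the set $\{t,t'\}$. Its weight is $(1+\kappa^8)p_i$ if the pair conflicts, and $p_i$ otherwise. Apply Lemma 1 to these sets with $L/\kappa^5$ colors, coloring any other transactions arbitrarily. A *cell* consists of the transactions with a given block and color, so there are at most $h/\kappa$ cells.

Let $c_i$ be the number of pairs in $R_i$ that lie in a common cell, and let $c_i'$ be the number of these that conflict. Item $i$ fails if $c_i+\kappa^8c_i'>\kappa^7h$. Remove from $R_i$ every cell in which it has more than $\kappa^8$ members. Finally, for each remaining non-conflicting pair $\{t,t'\}\subseteq R_i$ within a cell, put $i$ in the transaction of $I_2$ named $\{t,t'\}$.

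**Example.** Suppose the items form families of $b$ identical items, and each transaction is one family. Then Step 2 replaces groups of $u$ equal transactions by $u/g$ copies. At the other extreme, suppose no two transactions share more than $b/z$ items. Then Step 2 does nothing, and Step 3 produces transactions of size at most $b/z$.

## III. Analysis of running time

We begin with a single call of Split.

**Lemma 2.** *Let $I$ have parameters $(h,\kappa,b)$, where $\kappa^8\le z$, $h\ge gz^4$ and $b\ge2$. Then:*

*(a) Step 2 always has $\theta/\kappa^2\ge g$, and each transaction belongs to at most $2z$ groups.*

*(b) The failed items carry at most $1/8$ of the total weight.*

*(c) $I_1$ has parameters $(h/(8g),\kappa^8,bz^3)$, and $I_2$ has parameters $(h/8,\kappa^8,b/z)$.*

*(d) Split takes time $\tilde O(n\kappa hL)$.*

*Proof.* Since $\kappa^8\le L\le gz^4\le h$, both numbers of colors are positive integer powers of two.

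(a) The bipartite graph has more than $ub/z$ edges. The deletions remove at most $b\cdot u/(2z)+u\cdot b/(2z)=ub/z$ of them. So the core is nonempty, $|G|\ge u/(2z)$, and $F(0)>0$.

Suppose (2) fails for $\theta_0,\dots,\theta_{l-1}$, where $l\ge1$. By induction,
$$F(0)\ge F(\theta_l)>\kappa^{2(l-1)}F(0)/z,$$
so $\kappa^{2(l-1)}<z$. Hence the search stops, at an index $l$ satisfying this last inequality (which also holds for $l=0$). Therefore
$$\theta/\kappa^2=\frac{gz^2}{2\kappa^{2(l+1)}}>\frac{gz}{2\kappa^4}\ge g.$$
Every item of the core has $w_i\ge\theta_0\ge\theta$ and is cut. So $U_{t'}$ loses at least $b/(2z)$ items for each $t'\in G$. This can happen to a given $t'$ at most $2z$ times.

(b) Let $\mathbb E$ denote the average over items weighted by $p_i$. By Lemma 1,
$$\mathbb E\,e_i\le\frac{(\kappa h)^2}{2}\cdot\frac{L}{\kappa^4h}=\frac{hL}{2\kappa^2}.$$
In Step 2, the values $w_i(G)$ sum to at most $\kappa h$ over the groups at which $i$ is cut. By (a), they sum to at most $2z\kappa h$ over all groups. Summing (2) over the groups gives
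$$\mathbb E\,\ell_i\le\kappa^3h+2\kappa h\le2\kappa^3h.$$
In Step 3, $R_i$ has at most $\kappa hL/2$ pairs within blocks. At most $\kappa hu/2$ of them conflict, since each transaction now has fewer than $u$ conflicts. The sets created for $i$ thus have total weight at most $p_i\kappa hL$, and Lemma 1 gives
$$\mathbb E\,(c_i+\kappa^8c_i')\le\kappa^6h.$$
Each failure threshold is $\kappa$ times the corresponding bound. By Markov's inequality, the failed items carry a fraction at most $3/\kappa\le1/8$ of the weight.

(c) Supports in $I_1$ are at most $2\kappa^4h/g\le\kappa^8h/(8g)$. For each group, $\sum_iw_i\le ub$, so at most $ub/g=bz^3$ items join it. Supports in $I_2$ are at most $\kappa^7h\le\kappa^8h/8$. Each transaction of $I_2$ comes from a non-conflicting pair, and so has at most $b/z$ items.

(d) We maintain $|U_t\cap U_{t'}|$ for the pairs within a block for which it is nonzero, together with each transaction's list of conflicts. There are at most $n\kappa h$ incidences $t\in R_i$, and inserting or deleting one affects fewer than $L$ counters. The rest of an iteration of Step 2 takes time $\tilde O(ub)$, since only items with $w_i>0$ need be touched. By the proof of (a), the iteration deletes at least $ub/(4z^2)$ incidences. All iterations therefore cost $\tilde O(z^2n\kappa h)$, and $z^2\le L$. Steps 1 and 3 are within the bound by Lemma 1. ∎

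We now fix the global parameters. Let the initial instance have parameters $(h,\kappa,n)$, let $M\ge nh$, and let $k\ge8$ be an integer. Take $z$ to be the least power of two with $z\ge M^{1/k^2}$, and set
$$g=z^k,\qquad H=2k^2,\qquad V=2(8\lceil\log n\rceil)^H.$$
Until Theorem 6 we assume
$$\kappa^{8^H}\le z.\tag{3}$$
In particular $8^H\le z$. Note also that $z^8\le g$.

A call reached by passing $r$ times to $I_1$ and $q$ times to $I_2$ has parameters
$$h'=\frac{h}{8^{r+q}g^r},\qquad\kappa'=\kappa^{8^{r+q}},\qquad b'=nz^{3r-q}.\tag{4}$$

**Lemma 3.** *Every call has $r\le k$ and $r+q\le H$, and every call of Split satisfies the hypotheses of Lemma 2. Cover takes time $\tilde O(Vg^2nh)$ and puts each item in at most $Vg^2$ buckets.*

*Proof.* The stopping rule keeps $h'\ge1$. Hence $g^r\le h\le M\le g^k$, so $r\le k$. A call that splits has $b'\ge2$, and $n\le z^{k^2}$, so it has $q<k^2+3k$. Every call thus has $r+q\le k^2+4k\le H$. By (3), every call has $\kappa'\le z$, and every call that splits has $\kappa'^8\le z$.

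There are at most $V$ calls. Each call of Split costs $\tilde O(n\cdot z\cdot h\cdot gz^4)=\tilde O(g^2nh)$. A call that outputs buckets has supports at most $\kappa'h'\le gz^5\le g^2$. ∎

## IV. Analysis of errors

**False negatives.** We first show that there are none.

**Lemma 4.** *Every heavy pair of the initial instance lies in a common bucket.*

*Proof.* Consider a call that splits, write $(h,\kappa,b)$ for its parameters, and let $i,j$ be a heavy pair of its instance. It suffices to show that the pair is heavy in one of the recursive calls. Indeed, it is then heavy in some leaf of the recursion. That leaf has a transaction containing both items, and so outputs it as a bucket.

By Lemma 2(b), each round multiplies the total weight by at most $9/8$. After $R=4\lceil\log n\rceil$ rounds, the number of failures of any item is therefore at most $\log n+R\log(9/8)<R/2$. So in some round neither $i$ nor $j$ fails. We follow their common transactions through that round.

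In Step 1, each transaction removed from $S_i$ belongs to at least $L$ of the pairs counted by $e_i$. So at most $2e_i/L\le h/\kappa$ are removed, and likewise for $j$. At least $h-2h/\kappa$ common transactions remain.

In Step 2, let $y_G$ be the number of transactions that leave $R_i\cap R_j$ when $G$ is processed. Then $y_G\le\min(w_i(G),w_j(G))$, and $y_G=0$ unless one of the two items is cut. If $i$ is cut and $j$ does not join, then
$$y_G\le w_j(G)<\theta/\kappa^2\le w_i(G)/\kappa^2.$$
Such groups contribute at most $\kappa h/\kappa^2=h/\kappa$ in total, and the same holds with $i$ and $j$ exchanged.

If both items join $G$, then $\min(w_i(G),w_j(G))\ge g$ by Lemma 2(a). They then share
$$\lfloor\min(w_i(G),w_j(G))/g\rfloor\ge y_G/(2g)$$
transactions of the form $(G,a)$. If the groups joined by both have $\sum y_G\ge h/4$, the pair shares at least $h/(8g)$ transactions of $I_1$ and is heavy there.

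Otherwise, at least $3h/4-4h/\kappa$ common transactions reach Step 3. Removing overfull cells deletes at most $2c_i/\kappa^8\le2h/\kappa$ transactions from $R_i$, and likewise from $R_j$. A cell with $y$ common transactions contains at least $y-1$ common pairs. There are at most $h/\kappa$ cells, and at most $c_i'\le h/\kappa$ of these pairs conflict. So the two items share at least $3h/4-10h/\kappa\ge h/8$ transactions of $I_2$, and the pair is heavy there. ∎

**False positives.** We next show that the items of a bucket are all correlated with one set of initial transactions.

**Lemma 5.** *For each bucket $B$ there is a set $W$ of at most $g^3h$ initial transactions such that $|S_i\cap W|\ge h/g^3$ for all $i\in B$.*

*Proof.* Call an instance $J$ a *$(\Lambda,\rho)$-image* of $I$ if each transaction $t$ of $J$ can be assigned a set $W(t)$ of at most $\Lambda$ transactions of $I$, with the following property. Whenever $A$ is a set of transactions of $J$ that all contain an item $i$, at least $\rho|A|$ members of $\bigcup_{t\in A}W(t)$ contain $i$. Applying the definition twice shows that images compose, and that both parameters multiply.

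Consider one call of Split, with second parameter $\kappa'$. The instance $I_1$ is a $(gz^3,\,g/(2z))$-image of $I$, using $W(G,a)=G$. To see this, note that a group $G$ accounts for at most $|S_i\cap G|/g$ members of $A$, and that each transaction lies in at most $2z$ groups.

The instance $I_2$ is a $(2,\kappa'^{-8})$-image of $I$, using $W(\{t,t'\})=\{t,t'\}$. This holds because each $t$ occurs in fewer than $\kappa'^8$ of the pairs given to one item.

Now take a call that outputs buckets, with parameters (4). Since $1\le h'<gz^4$ and $8^{r+q}\le z$, we have $2^qg^r\le h$ and $g^r\ge h/(gz^5)$. The product of the numbers $\kappa'^8$ over the splits leading to this call is at most $\kappa^{8+8^2+\dots+8^H}\le z^2$. So its instance is a $(\Lambda,\rho)$-image of the initial one, with
$$\Lambda=2^q(gz^3)^r\le hz^{3k}=g^3h,\qquad \rho\ge\frac{g^r}{z^2(2z)^r}\ge\frac{h}{g^2z^8}\ge\frac{h}{g^3}.$$
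Here we used $(2z)^r\le z\cdot z^k=zg$. Taking $A$ to be the single transaction $B$ proves the lemma. ∎

**Theorem 6.** *For every fixed $\varepsilon\in(0,1]$ there is an integer $C=2^{O(1/\varepsilon^2)}$ with the following property. Given an instance with parameters $(h,\kappa,n)$ and a number $M\ge nh$, for some $X=O(M^\varepsilon\kappa^C)$ one can deterministically compute in time $O(Xnh)$ a family of buckets such that every heavy pair shares a bucket, every item lies in at most $X$ buckets, and every bucket $B$ satisfies*
$$\sum_{i,j\in B}|S_i\cap S_j|\ge |B|^2h/X^3.\tag{5}$$

*Proof.* Let $k=\max(8,\lceil4/\varepsilon\rceil)$ and $C=k^28^H+1$.

If (3) fails, then $\kappa^C>\kappa M$. We output the transactions themselves and take $X=\kappa M$. All supports are at most $X$, and (5) holds because its left side is at least $|B|^2$.

If (3) holds, we run Cover. Since $g\le2^kM^{1/k}$, Lemmas 3 and 4 give the claims other than (5), for some $X$ with
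$$g^3\le X\le M^{3/k}(\log M)^{O(k^2)}.\tag{6}$$
With $W$ from Lemma 5, the Cauchy–Schwarz inequality gives
$$\sum_{i,j\in B}|S_i\cap S_j|\ge\sum_{t\in W}|T_t\cap B|^2\ge\frac{(|B|h/X)^2}{Xh},$$
which is (5). ∎

We return to similarity measures. Let $\kappa$ be the least power of two with $\kappa\ge32/\Delta^2$. For each power of two $h$, let *class $h$* consist of the items with support in $[h,\kappa h]$, and let $n_h$ be its size. Each item lies in at most $1+\log\kappa$ classes, and $\sum_hn_hh\le2N$. We apply Theorem 6, with $M=N$ and exponent $\varepsilon/4$, to each class that has at least two items. Write $h_B$ for the class that produced the bucket $B$.

**Theorem 7.** *Fix $\varepsilon\in(0,1]$ and one of the four measures. For some $C=2^{O(1/\varepsilon^2)}$ and $Y=N^\varepsilon(2/\Delta)^C$, this algorithm runs in deterministic time $O(YN)$. Every pair with $s(i,j)\ge\Delta$ shares a bucket, each item lies in $O(Y)$ buckets, and*
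$$\sum_B|B|^2=O\Big(Y\big(n+\sum_{i<j}s(i,j)\big)\Big).$$
*Moreover, $\sum_B|B|h_B=O(YN)$ and $\sum_B|B|^2h_B=O(YP)$.*

*Proof.* Suppose $s(i,j)\ge\Delta$, and let $h$ be the largest power of two with $h\le|S_i\cap S_j|$. By (1), both supports lie in $[h,2h/\Delta^2]$. So the pair is heavy in class $h$ and shares a bucket.

The time and the sum $\sum_B|B|h_B$ are both $O(X\sum_hn_hh)=O(XN)$. Within class $h$, each ordered pair lies in at most $X$ buckets, so (5) gives
$$\sum_{B:\,h_B=h}|B|^2h\le X^4\sum_{i,j\text{ in class }h}|S_i\cap S_j|.$$
Summing over the classes proves the bound involving $P$.

For the remaining bound, divide by $h$ before summing. In class $h$ we have $|S_i|/h\le\kappa$, and (1) gives $|S_i\cap S_j|/h\le2\kappa s(i,j)$. Finally, $X^4\kappa(1+\log\kappa)=O(Y)$ for a suitable $C$. ∎

*Discussion.* Listing the pairs in all buckets gives a candidate list without false negatives in time $O(YQ)$. As noted in [1], the output alone can have size proportional to the sum of similarities.

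For fixed $\Delta$ and large $N$, we may take $k=\lfloor\frac13\sqrt{\log\log N}\rfloor$. Then $8^H\le(\log N)^{2/3}$, so (3) holds. By (6), the overhead is $N^{O(1/\sqrt{\log\log N})}$.

## V. Variants and extensions

The first two extensions process each bucket separately. Put $\nu_B=\min(|B|,h_B)$, so that $|B|^2h_B/\nu_B=\max(|B|^2,|B|h_B)$. For $0\le\sigma\le1$, Hölder's inequality and Theorem 7 give
$$\sum_B|B|^2h_B\,\nu_B^{\sigma-1}=\sum_B\Big(\frac{|B|^2h_B}{\nu_B}\Big)^{1-\sigma}\big(|B|^2h_B\big)^\sigma=O(YQ^{1-\sigma}P^\sigma).\tag{7}$$

### A. Removing false positives

In the *gap problem* we are also given $\eta\in(0,1)$. We must report every pair with $s(i,j)\ge\Delta$, and no pair with $s(i,j)<(1-\eta)\Delta$. Call $\sigma\in[0,1]$ *achievable* if, for every $\varepsilon>0$, some deterministic algorithm solves this problem in time
$$O\big(N^\varepsilon\,Q^{1-\sigma}P^\sigma\,(\eta\Delta)^{-c}\big)$$
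for a constant $c$. BiSam, with a suitable sampling rate and reporting threshold, attains $\sigma=0$ with high probability.

Let $\beta$ be the infimum of the numbers $\beta'$ for which the following is possible, for some constant $c$. Given two $y\times y$ matrices with 0/1 entries and $\eta\in(0,1)$, a deterministic algorithm computes every entry of their product to within $\eta y$ in time $O(y^{\beta'}\eta^{-c})$. Clearly $2\le\beta\le\omega$.

**Theorem 8.** *For each of the four measures, $\sigma$ is achievable if and only if $\sigma\ge\beta-2$.*

We use the expanders of Guruswami, Umans and Vadhan [18]. For fixed $\alpha>0$, and for any $K\le m'$ and $\delta>0$, they construct a bipartite graph with $m'$ left vertices, left degree $D=O((\log m'\log K/\delta)^{1+1/\alpha})$, and at most $D^2K^{1+\alpha}$ right vertices. Every set $S$ of at most $K$ left vertices has a neighborhood $\Gamma(S)$ of size at least $(1-\delta)D|S|$. Each neighbor can be computed in time polynomial in $\log m'$ and $\log D$.

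*Proof.* We first show that $\beta-2$ is achievable. Larger values then follow from $Q\le P$.

For a pair in class $h$, the table gives $x^*\ge\Delta h$. It suffices to estimate $x=|S_i\cap S_j|$ to within $\eta\Delta h/4$ for all pairs in a bucket, and to report a pair when its estimate is at least $(1-\eta/4)x^*$. Pairs with $x\ge x^*$ are then reported. A reported pair has $x\ge(1-\eta/2)x^*$, which implies $s(i,j)\ge(1-\eta)\Delta$ for each measure.

Take the expander whose left vertices are the transactions, padded if necessary, with $K=2\kappa h$ and $\delta=\eta\Delta/(16\kappa)$. We have
$$|\Gamma(S_i)\cap\Gamma(S_j)|=|\Gamma(S_i)|+|\Gamma(S_j)|-|\Gamma(S_i\cup S_j)|.$$
This differs from $Dx$ by at most $2\delta D\kappa h=D\eta\Delta h/8$. Let $E\ge h$ be the number of right vertices, again padding if necessary. Then $E/h\le N^\alpha(\log N/(\eta\Delta))^{O(1)}$.

Fix $\beta'\in(\beta,3]$, with its constant $c$. For a bucket $B$ of class $h$, form the $|B|\times E$ incidence matrix of the sets $\Gamma(S_i)$. Multiply it by its transpose in square blocks of side $\nu_B$, each with accuracy $\eta'=\eta\Delta h/(16E)$. The error in each entry is at most $2\eta'E=\eta\Delta h/8$, so dividing by $D$ gives the required estimates. The time is
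$$O\big(|B|^2E\,\nu_B^{\beta'-3}\eta'^{-c}\big)\le|B|^2h\,\nu_B^{\beta'-3}\cdot N^{\alpha(c+1)}\big(\log N/(\eta\Delta)\big)^{O(1)}.$$
Now sum over the buckets using (7) with $\sigma=\beta'-2$. Since $P\le N^2$, the claim follows by choosing $\beta'$ close to $\beta$ and then $\alpha$ small.

Conversely, suppose $\sigma$ is achievable, and take two $y\times y$ matrices with 0/1 entries. Make an item for each row of the first and each column of the second, and a transaction for each inner index. Add singleton transactions until every support equals $y$. Then $N,Q=O(y^2)$ and $P=O(y^3)$.

The similarity of a pair is now $\phi(x)$, where $\phi(x)$ is $x/y$, $x/(2y)$ or $x/(2y-x)$. Solve the gap problem with $\Delta=\phi(x_0)\ge\eta/2$ for each positive multiple $x_0\le y$ of $\eta y$. A pair is reported if $x\ge x_0$. Since $\phi(x)/x$ is nondecreasing, it is reported only if $x\ge(1-\eta)x_0$. So the largest $x_0$ at which it is reported, or $0$ if there is none, is within $\eta y$ of $x$. The total time is $O(y^{2+\sigma+2\varepsilon}\eta^{-O(1)})$. Hence $\beta\le2+\sigma$. ∎

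Thus, up to the overhead, BiSam can be fully derandomized for these measures exactly when $\beta=2$.

### B. Exact similarity join

**Theorem 9.** *For every fixed $\varepsilon>0$ there is a constant $C$ such that the pairs with $s(i,j)\ge\Delta$, and their exact co-occurrence counts, can be computed deterministically in time*
$$O\big(N^\varepsilon(2/\Delta)^C\,Q^{(3-\omega)/2}P^{(\omega-1)/2}\big).$$

*Proof.* We apply the method of Yuster and Zwick [5] within each bucket $B$. Write $h=h_B$, $\nu=\nu_B$ and $\sigma=(\omega-1)/2$. Divide $B$ into $O(|B|/\nu)$ pieces of at most $\nu$ items. The union of two pieces has at most $2\nu\kappa h$ incidences.

Transactions containing at most $\nu^\sigma$ items of this union are handled by counting, in time $\tilde O(\kappa h\nu^{1+\sigma})$. There are at most $2\kappa h\nu^{1-\sigma}$ other transactions. They are handled by $O(\kappa h\nu^{-\sigma})$ products of $2\nu\times2\nu$ matrices; note that $\kappa h\nu^{-\sigma}\ge1$. Since $\omega-\sigma=1+\sigma$, these take time $O(\kappa h\nu^{1+\sigma+\varepsilon})$.

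The whole bucket therefore costs $\tilde O(\kappa N^\varepsilon|B|^2h\nu^{\sigma-1})$. Apply (7) and rescale $\varepsilon$. ∎

### C. Ignoring weak similarities

The sum of similarities may be dominated by pairs far below the threshold. We can avoid paying for them by first amplifying similarities with expander walks. The estimate for walks is of the kind proved in [23], and explicit amplifiers were applied to correlation search in [10].

**Theorem 10.** *For every fixed $\varepsilon>0$ there is a constant $C$ with the following property. Let $Y=N^\varepsilon(2/\Delta)^C$, and let $\mathcal E$ be the set of pairs with $s(i,j)\ge(\Delta/2)^C$. In deterministic time $O(YN)$ one can compute buckets that cover all pairs with $s(i,j)\ge\Delta$ and satisfy*
$$\sum_B|B|^2=O(Y(n+|\mathcal E|)).$$
*The exact join can then be computed without matrix multiplication in time*
$$O\Big(Y\big(N+\sum_{\{i,j\}\in\mathcal E}\min(|S_i|,|S_j|)\big)\Big).$$

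*Proof.* We may assume $N$ is large. Let $\delta=\varepsilon/21$ and $\varepsilon'=1/(20(19+1/\delta))$, and let $C'$ be the constant of Theorem 6 for $\varepsilon'$. Set $\gamma=\kappa^{-4}$ and $\tau=\gamma^{40C'}$. Let $q\ge1$ be least such that $Z=\tau^{-q}$ is at least $N^\delta$. Then $Z\le N^\delta/\tau$. We treat each class $h$ separately.

*From sets to words.* Let $K$ be the power of four in $[32\kappa^2h,128\kappa^2h)$. Apply Lemma 1 to the sets $S_i$ with $K$ colors. The weighted average number of monochromatic pairs is at most $h/64$. Say that an item fails if it has more than $h/8$ such pairs, so that the failed items carry at most $1/8$ of the weight. Repeat for $4\lceil\log n\rceil$ rounds, doubling the weights of failed items. As in Lemma 4, each pair has a round in which neither item fails.

In each round, represent $i$ by a word of length $K$. Position $v$ holds the member of $S_i$ with color $v$ if there is exactly one, and is blank otherwise. Let $\varphi$ be the fraction of positions at which two words agree and are not blank. By (1), $\varphi\le|S_i\cap S_j|/K\le s(i,j)$. For a heavy pair in which neither item fails, $\varphi\ge h/(2K)\ge\gamma$.

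*Amplification.* Since $K$ is a square, there is an explicit 8-regular graph on the $K$ positions whose nontrivial normalized eigenvalues have absolute value at most $5\sqrt2/8$ [19, Theorem 8.2]. Its $(6\log(1/\tau))$-th power has degree $\tau^{-18}$, and the walk matrix $A$ of this power has all nontrivial eigenvalues in $[0,\tau]$. There are $K'=KZ^{18}$ walks of $q$ steps in it.

Create a new instance as follows. For each walk that meets no blank of item $i$, put $i$ in the transaction named by the walk and the symbols of $i$ along it.

Fix a pair with $\varphi>0$. Let $\Pi$ be the projection onto the positions where its words agree, and let $\mathbf v$ be the normalized indicator vector of those positions. The pair shares
$$K'\varphi\,\mathbf v^{\mathsf T}(\Pi A\Pi)^q\mathbf v$$
new transactions. The matrix $\Pi A\Pi$ is positive semidefinite with norm at most $\varphi+\tau$, and $\mathbf v^{\mathsf T}A\mathbf v\ge\varphi$. By Jensen's inequality for the lower bound, the number shared lies between $\varphi^{q+1}K'$ and $(\varphi+\tau)^qK'$. A pair with $\varphi=0$ shares none.

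*Covering.* Apply Theorem 6 to the new instance, with exponent $\varepsilon'$ and with
$$\kappa'=\gamma^{-(q+1)},\qquad h'=K'/\kappa',\qquad M=n_hK'.$$
Each heavy pair of class $h$ is heavy in the new instance of some round, so it shares a bucket. We have $M\le NZ^{19}\le Z^{19+1/\delta}$ and $\kappa'^{C'}\le Z^{1/20}$. Hence $X=O(Z^{1/10})$, and the time is $\tilde O(NZ^{20})$.

A pair with $s(i,j)<\tau$ shares at most
$$(2\tau)^qK'\le Z^{-1/2}\kappa'h'<h'/(2X^3)$$
new transactions. Every pair shares at most $\kappa'h'$. By (5), at least $|B|^2/(2\kappa'X^3)$ ordered pairs of each bucket $B$ therefore have $i=j$ or $s(i,j)\ge\tau$. Each ordered pair lies in at most $X$ buckets. So in each round, $\sum_B|B|^2$ is at most $2\kappa'X^4=O(Z)$ times the number of such ordered pairs in the class.

Since $\tau=(\Delta/2)^{O(C')}$ and $Z^{20}\le N^{20\delta}\tau^{-20}$, summing over rounds and classes proves the first claim. For the second, a candidate from class $h$ is checked in time $O(\kappa h)$ by merging sorted lists, and $h$ is at most the support of every item in the class. ∎

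## VI. Conclusion

For four of the six measures of [1], and thresholds $\Delta\ge N^{-o(1)}$, sampling is not needed to find a candidate list of essentially the size that BiSam produces. Whether it is needed to filter that list is equivalent to the question whether $\beta>2$, which we leave open.

Our results are asymptotic. The constant $C$ is large, and we make no claim of practical efficiency. The bounds give nothing for general polynomially small thresholds. They also do not cover lift and the overlap coefficient, for which a similar pair may share only a tiny fraction of the larger support. A deterministic counterpart of BiSam for the overlap coefficient, and hence for high-confidence association rules, is the most natural next goal.
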